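# Design-by-Design Minimax Estimation for Varying Coefficient Expectile Regression with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariates of a varying coefficient model can be well conditioned overall and yet nearly, or exactly, collinear at each value of the index variable. We determine how accurately expectile coefficients can be estimated under an arbitrary bounded covariate distribution, or design. We assume independent observations, a fixed expectile level, errors with bounded conditional densities and fourth moments, and coefficients in a ball of a sufficiently smooth reproducing kernel Hilbert space. The exponential kernel on an interval qualifies, as do Sobolev kernels of order $s>d$ on $[0,1]^d$. We show that one pass of a lagged functional stochastic gradient recursion loses only a constant factor. For every linear target under squared error and every centered ellipsoid in the ball, a linear readout of its output attains the minimax risk, with a constant independent of the design and the sample size. The procedure does not need to know the design. For Sobolev kernels of integer order, we express the integrated minimax risk of every bounded design through a local restricted eigenvalue. We also give finite-sample confidence intervals of optimal order for linear functionals.

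## 1 Introduction

Expectile regression (ER; Newey and Powell, 1987) describes a conditional distribution through the minimizers of the loss $\Psi_\tau(u)=|\tau-\mathbb I(u<0)|u^2$, where $\tau\in(0,1)$. The derivative of this loss is

$$\psi_\tau(u)=u+\theta|u|,\qquad \theta=2\tau-1. \tag{1}$$

In the varying coefficient ER model, a response $Y$, covariates $Z\in\mathbb R^{p+1}$ and an index $X\in[0,1]^d$ satisfy

$$Y=Z^\top\beta^*(X)+\varepsilon,\qquad \mathbb E\{\psi_\tau(\varepsilon)\mid X,Z\}=0. \tag{2}$$

Dong, Song and Wang (2026) estimate $\beta^*$ from a data stream by averaged functional stochastic gradient descent (FSGD) in a product reproducing kernel Hilbert space (RKHS). Their method builds on the least squares theory of Dieuleveut and Bach (2016) and Liu, Shang and Yang (2023).

Their framework has an unusual feature. Classical varying coefficient theory requires the conditional matrix $\mathbb E(ZZ^\top\mid X)$ to be nonsingular (Fan and Zhang, 1999; Klopp and Pensky, 2015). FSGD never inverts that matrix, and Dong, Song and Wang assume nonsingularity only of $\mathbb E(ZZ^\top)$. This condition alone cannot determine a convergence rate. It holds for $Z=(1,X)^\top$ with uniform $X$, although $\beta^*(x)$ and $\beta^*(x)+(x,-1)^\top$ then generate the same data. It also holds for designs under which $Z$ is a function of $X$ and the coefficients are nevertheless identified. We therefore ask: *what is the best attainable accuracy under a given design, and can one pass attain it whatever the design is?*

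Existing rates for nonparametric ER concern the $L_2$ error of the regression function (Farooq and Steinwart, 2019; Zhao and Yang, 2023). Under local collinearity, they do not determine the accuracy of the coefficients. Design-specific minimax theory is available for mean regression. Donoho (1994) and Juditsky and Nemirovski (2018) treat fixed designs. Mou et al. (2023) treat linear functionals without overlap, and Pathak, Wainwright and Xiao (2024) treat random designs with elliptical constraints. Liu et al. (2025) obtain optimal estimators under covariate shift by linearly transforming a source estimator, given the covariance matrices.

We take the variational form of the risk and the idea of a linear readout from these works. Their upper bounds rely on estimators that are linear in the responses. Such estimators cannot recover an expectile with $\tau\ne1/2$ when the error law is unknown.

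Explicit results are known for particular degeneracies. These include vanishing design densities (Antoniadis, Pensky and Sapatinas, 2014; Pathak, Ma and Wainwright, 2022), integrated regressors (Phillips, Li and Gao, 2017), and a constant slope under spatial confounding (Datta and Stein, 2025). We know of no explicit rate for varying coefficients that covers all designs, even at $\tau=1/2$.

Our contributions hold for bounded designs under the kernel and error conditions of Section 2.1.

- **An error bound for every design.** We evaluate the term $|u|$ in (1) at an earlier estimate. With a small fixed step-size, the resulting estimator has error second moment at most $C(I+n\Xi)^{-1}$ in operator order, where $\Xi$ is the covariance operator. The bound needs no eigenvalue condition or minimum sample size, and has no logarithmic factor.

- **Minimax estimation and inference.** The same pass, followed by a readout computed from covariates alone, is minimax up to a constant for every linear target and every centered ellipsoid in the RKHS ball. To our knowledge, this was not known for $\tau\ne1/2$ even for offline estimators. We also obtain confidence intervals of optimal order.

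- **An explicit rate.** For Sobolev kernels of integer order $s$, the integrated minimax risk is of order $t_n^{2s}$. The bandwidth $t_n$ is determined by how well a slowly varying combination of the covariates can cancel on each small cube.

Section 2 introduces the estimator and bounds its error. Section 3 treats optimality and inference. Section 4 gives the explicit rate, and Section 5 applies it to a singular design. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Online Estimation via Lagged FSGD in RKHS

Write $\underline\tau=\min(\tau,1-\tau)$ and $\overline\tau=1-\underline\tau$. A *design* is any law $P$ of $D=(X,Z)$ whose covariates have Euclidean norm $|Z|\le C_Z$. The constants $c$, $C$ and those implicit in $\asymp$ may depend on $\tau$, $p$, $C_Z$, the kernel, the step-size and the constants in Assumption 2. Outside Section 5, they depend on nothing else.

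### 2.1 Preliminaries on RKHS

Let $K$ be a continuous kernel on $[0,1]^d$ with RKHS $\mathcal H$, and put $K_x=K(x,\cdot)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb H=\mathcal H^{p+1}$. For operators, $\|\cdot\|$ is the operator norm. The feature $\phi=ZK_X$ satisfies $\|\phi\|\le\kappa:=C_Z\sup_xK(x,x)^{1/2}$.

Define $\Phi:\mathbb H\to L_2(P)$ by $\Phi\beta=Z^\top\beta(X)=\langle\beta,\phi\rangle$, and write $\|\cdot\|_P$ for the norm of $L_2(P)$. Set

$$\Xi=\Phi^*\Phi=\mathbb E(\phi\otimes\phi),\qquad G_n=(I+n\Xi)^{-1},\qquad |u|_\lambda^2=\langle u,(\Xi+\lambda)^{-1}u\rangle .$$

**Assumption 1.** One of the following holds.

(a) The widths $\delta_k=\inf_{\dim V\le k}\sup_x\operatorname{dist}_{\mathcal H}^2(K_x,V)$, taken over subspaces $V\subset\mathcal H$, satisfy $\sum_{k\ge0}\delta_k<\infty$.

(b) We have $d=1$, and every $f\in\mathcal H$ is absolutely continuous with $f(0)^2+\int_0^1f'^2\le C_K\|f\|_{\mathcal H}^2$.

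**Assumption 2.** The observations are independent copies from (2), with $\|\beta^*\|\le R$. Given $D$, the error has a density bounded by $C_\varepsilon$, and $\mathbb E(\varepsilon^4\mid D)\le\sigma^4$. The constants are large enough to admit a normal error with zero $\tau$-expectile and some variance $\sigma_0^2$.

**Remark 1.** Suppose $K$ has a Mercer expansion with uniformly bounded eigenfunctions and eigenvalues of order $m^{-\nu}$. Then $\delta_k=O(k^{1-\nu})$, so (a) holds for $\nu>2$. For the Sobolev space $H^s$, piecewise polynomial approximation gives $\delta_k=O(k^{1-2s/d})$, so (a) holds for $s>d$. The exponential kernel used by Dong, Song and Wang has $s=d=1$ and is covered by (b). The error law may vary with $D$ in any measurable way. The normal error is used only in lower bounds.

**Lemma 1 (Leverage bound for every design).** *Under Assumption 1, $\mathbb E|\phi|_\lambda^4\le C/\lambda$ for every design and every $\lambda>0$.*

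### 2.2 Online Lagged FSGD Estimator

By (1), an FSGD step is a least squares step with the modified response $Y+\theta|Y-Z^\top\beta(X)|$, where $\beta$ is the current iterate. We divide the stream into blocks and use the previous block's average in this modification. Put $q=1/\overline\tau$ and $N_j=\lceil q^j\rceil$.

**Algorithm 1 (Lagged FSGD).** Fix $\gamma>0$ and set $\overline\beta^{(0)}=0$. For $j=1,2,\ldots$:

1. Set $\widehat\beta_0=0$.
2. For the next $N_j-1$ observations, indexed by $i$, compute
$$\widehat\beta_i=\widehat\beta_{i-1}+\gamma\Big\{Y_i-Z_i^\top\widehat\beta_{i-1}(X_i)+\theta\big|Y_i-Z_i^\top\overline\beta^{(j-1)}(X_i)\big|\Big\}Z_iK_{X_i}.$$
3. Set $\overline\beta^{(j)}=N_j^{-1}\sum_{i=0}^{N_j-1}\widehat\beta_i$.

After $n$ observations, return the last completed average, denoted by $\widetilde\beta_n$.

**Remark 2 (Role of the lag).** With a fixed step-size, ordinary averaged SGD generally has a persistent bias for nonquadratic losses (Dieuleveut, Durmus and Bach, 2020). The lag turns each block into a least squares problem. Quadratic surrogates appear in Bach and Moulines (2013) and, for offline kernel ER, in Yang, Zhang and Zou (2018). Geometrically growing blocks appear in Frostig et al. (2015). Like ordinary FSGD, the algorithm needs $O(n^2)$ time and $O(n)$ memory.

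### 2.3 Non-asymptotic Analysis of the Lagged FSGD Estimator

**Theorem 2 (Error bound in every direction).** *There is a numerical constant $c_0>0$ such that the following holds. Under Assumptions 1 and 2, fix $0<\gamma\le c_0\underline\tau^2/\kappa^2$. Then, for every design, every $n\ge1$ and every $u\in\mathbb H$,*

$$\mathbb E\langle u,\widetilde\beta_n-\beta^*\rangle^2\le C_*\langle u,G_nu\rangle ,$$

*where $C_*$ does not depend on the design, $n$ or $u$.*

**Remark 3 (Where asymmetry enters).** Taking $u=e_kK_{x_0}$, with $e_k$ a coordinate vector, bounds the error for $\beta_k^*(x_0)$. The asymmetric loss creates a remainder that is quadratic in the noise of the previous block. To keep it harmless in every direction, we need its mean square to be $O(1/n)$. Lemma 1 gives exactly this order, and is the only use of Assumption 1.

## 3 Minimax Estimation and Online Inference

### 3.1 Optimal Readout for Linear Targets

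Let $A$ be a bounded operator from $\mathbb H$ to a separable Hilbert space. The target $A\beta^*$ may be a point value, one coefficient function, or the expectile surface under a different covariate distribution. Let $W$ be an operator on $\mathbb H$ with $\|W\|\le1$, and put $\mathcal F_W=\{Wv:\|v\|\le R\}$. The minimax risk is

$$\mathcal M_n(P,A,W)=\inf_{\widehat a}\ \sup\ \mathbb E\|\widehat a-A\beta^*\|^2 .$$

The supremum is over $\beta^*\in\mathcal F_W$ and the error laws of Assumption 2. The infimum is over all estimators based on $n$ observations, including offline estimators that know $P$. Define

$$\mathfrak r_n(P,A,W)=\min_T\big\{\|(T-A)W\|^2+\operatorname{tr}(TG_nT^*)\big\}, \tag{3}$$

where $T$ ranges over Hilbert–Schmidt operators. The objective is continuous and strongly convex, so it has a unique minimizer.

**Algorithm 2 (Readout from $2n$ observations).**

1. Run Algorithm 1 on the odd-numbered observations to obtain $\widetilde\beta_n$.
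2. From the features $\phi_1',\ldots,\phi_n'$ of the even-numbered observations, form $\widehat G_n=(I+\sum_i\phi_i'\otimes\phi_i')^{-1}$.
3. Let $\widehat T$ minimize (3) with $\widehat G_n$ in place of $G_n$, and return $\widehat T\widetilde\beta_n$.

**Theorem 3 (Minimax optimality for every design).** *Under the conditions of Theorem 2, for all $P$, $A$, $W$ and $n\ge1$,*

$$c\,\mathfrak r_n(P,A,W)\le\mathcal M_n(P,A,W)\le C\,\mathfrak r_n(P,A,W).$$

*Moreover, whenever $\beta^*\in\mathcal F_W$,*

$$\mathbb E\|\widehat T\widetilde\beta_n-A\beta^*\|^2\le C\,\mathcal M_{2n}(P,A,W).$$

**Remark 4 (One pass serves all targets).** The quantity (3) does not involve $\tau$. Thus, under each design, any fixed expectile is as hard to estimate as the mean, up to a constant. Also, $A$ and $W$ enter only in the last step. The same pass therefore serves every loss and every smoother ellipsoid, without revisiting a response.

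**Remark 5 (Scalar targets).** If $W=I$ and $A=\langle u,\cdot\rangle$, then $\mathfrak r_n=\langle u,G_n(I+G_n)^{-1}u\rangle\ge\langle u,G_nu\rangle/2$. In this case $\langle u,\widetilde\beta_n\rangle$ is already minimax up to a constant, and no readout is needed.

### 3.2 Confidence Intervals for Online Inference

For $u\ne0$, use the first two steps of Algorithm 2 to form

$$CI_n(u;\alpha)=\langle u,\widetilde\beta_n\rangle\pm\big\{C_*\langle u,\widehat G_nu\rangle/\alpha\big\}^{1/2}.$$

**Theorem 4 (Finite-sample coverage and optimal order).** *Under the conditions of Theorem 2, fix $\alpha\in(0,1/4]$. For every design and every $n$, this interval covers $\langle u,\beta^*\rangle$ with probability at least $1-\alpha$. Its expected length is at most $C\{\langle u,G_nu\rangle/\alpha\}^{1/2}$. Any interval based on $2n$ observations that has this coverage throughout Assumption 2 has worst-case expected length at least $c\langle u,G_nu\rangle^{1/2}$.*

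**Remark 6.** The interval is conservative, and $C_*$ requires the bounds in Assumption 2. It remains valid when the target is not identified, in which case its expected length does not tend to zero.

## 4 Explicit Minimax Rates

Let $\mathcal H=H^s([0,1]^d)$ with an equivalent norm, where $s$ is an integer and either $s>d$ or $s=d=1$. Let $\mathcal M_n(P)$ be the minimax risk over $\|\beta^*\|\le R$ under the loss $\int|\widehat\beta-\beta^*|^2dx$.

For $t\in\{1,1/2,1/4,\ldots\}$, let $\mathcal Q_t$ be a partition of $[0,1]^d$ into dyadic cubes of side $t$. For $Q\in\mathcal Q_t$, define the *local restricted eigenvalue*

$$\Lambda(Q)=\inf\Big\{\mathbb E\big[\{Z^\top f(X)\}^2\,\mathbb I(X\in Q)\big]:\ \int_Q|f|^2=1,\ \int_Q|\nabla^sf|^2\le t^{-2s}\Big\}. \tag{4}$$

Here $f$ ranges over $H^s(Q)^{p+1}$. We call $f$ *admissible* if it satisfies the two constraints. With $1/0=\infty$, let

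$$t_n=\max\Big\{t\ \text{dyadic}:\ \sum_{Q\in\mathcal Q_t}\Lambda(Q)^{-1}\ge nt^{2s}\Big\}.$$

Constant functions show that $\Lambda(Q)\le C_Z^2t^{-d}P(X\in Q)$. By Cauchy–Schwarz, the sum is then at least $C_Z^{-2}t^{-d}$, so $t_n$ exists.

**Theorem 5 (Integrated risk of every design).** *For these kernels, under the conditions of Theorem 2,*

$$\mathcal M_n(P)\asymp t_n^{2s}$$

*uniformly over all designs and all $n\ge1$. Algorithm 2 attains this order. Moreover, $\mathcal M_n(P)\to0$ if and only if $\Phi$ is injective, that is, if and only if the coefficients are identified.*

**Remark 7.** Suppose $X$ has a density $f_X$ and $f_X(x)\mathbb E(ZZ^\top\mid X=x)$ is uniformly positive definite. Then $\Lambda(Q)$ is bounded below, and we recover the classical rate $n^{-\nu/(\nu+1)}$ with $\nu=2s/d$. In general, $X$ need not have a density. The direction $f$ in (4) must be allowed to vary inside the cube. For $Z=(1,X)^\top$ with uniform $X$, every cube has a nonsingular Gram matrix, yet $f\propto(x,-1)^\top$ gives $\Lambda(Q)=0$.

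## 5 Application

Consider a polynomial regression, with time-varying coefficients, on one irregular trajectory such as a price path. Let $X$ be uniform on $[0,1]$ and let $Z=(1,z(X),\ldots,z(X)^p)^\top$. Suppose that, for some $h\in(0,1)$ and all intervals $J$,

$$c|J|^h\le\sup_{x,x'\in J}|z(x)-z(x')|\le C|J|^h. \tag{5}$$

An example is $z(x)=\sum_{j\ge0}2^{-jh}\operatorname{dist}(2^jx,\mathbb Z)$. The matrix $\mathbb E(ZZ^\top\mid X)$ has rank one everywhere. Constants in this section may depend on $z$.

**Corollary 6 (A rank-one design).** *For the exponential kernel, under (5) and the conditions of Theorem 2,*

$$\mathcal M_n(P)\asymp n^{-2a/(2+a)},\qquad a=(1-h)^p .$$

All $p+1$ coefficient functions can therefore be recovered from one regression curve, but the exponent decays geometrically in $p$. For $h=1/2$, the degrees $p=0,1,2,3$ give the rates $n^{-2/3}$, $n^{-2/5}$, $n^{-2/9}$ and $n^{-2/17}$. Each of these designs has a nonsingular marginal matrix $\mathbb E(ZZ^\top)$.

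## 6 Discussion

Under Assumptions 1 and 2, the asymmetric loss, the restriction to one pass and ignorance of the design together cost only a constant factor. For the Sobolev kernels of Section 4, the integrated risk is governed by the local quantities (4), and not by the marginal Gram matrix.

The results have four limitations. First, Assumption 1 excludes rougher kernels, such as Sobolev kernels with $d/2<s<d$. Second, our constants are not sharp and deteriorate as $\tau$ approaches 0 or 1. Third, the general readout solves a convex program involving stored covariates, and we have not studied its computational cost or run numerical experiments. Fourth, the guarantees concern the lagged recursion. We make no optimality claim for unmodified FSGD or its multiplier bootstrap.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Put $\ell=\lambda|\phi|_\lambda^2$. We must show that $\mathbb E\ell^2\le C\lambda$.

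*Case (a).* For $t>0$, let $\Xi_t=\mathbb E\{\phi\otimes\phi\,\mathbb I(\ell>t)\}\preceq\Xi$. Then

$$tP(\ell>t)\le\lambda\operatorname{tr}\{\Xi_t(\Xi+\lambda)^{-1}\}\le\lambda\operatorname{tr}\{\Xi_t(\Xi_t+\lambda)^{-1}\}.$$

The last operator is bounded both by $I$ and by $\Xi_t/\lambda$. Split its trace between $V^{p+1}$ and the orthogonal complement, and optimize over $V$. This gives

$$tP(\ell>t)\le\lambda(p+1)k+C_Z^2\delta_kP(\ell>t).$$

Take $k=k(t)=\#\{i\ge0:2C_Z^2\delta_i>t\}$. Then $tP(\ell>t)\le2\lambda(p+1)k(t)$. Integration yields $\mathbb E\ell^2\le8\lambda(p+1)C_Z^2\sum_i\delta_i$.

*Case (b).* The feature $\phi$ is uniformly continuous in $D$. By approximation, we may therefore assume that $P$ has finitely many atoms $(x_i,z_i)$, with masses $\pi_i$ and $x_1\le x_2\le\cdots$. At the $i$th atom,

$$\ell_i=\sup\big\{(z_i^\top\beta(x_i))^2:\ \|\beta\|^2+\lambda^{-1}\|\Phi\beta\|_P^2\le1\big\}.$$

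By (b), this supremum can only increase if $K$ is replaced by $C_K\{1+\min(x,x')\}$. Let $B$ be a Gaussian process with $p+1$ independent coordinates having that covariance. Let $O_i$ be $z_i^\top B(x_i)$ plus independent normal noise of variance $\lambda/\pi_i$. By Gaussian conditioning, the enlarged supremum is the variance of $z_i^\top B(x_i)$ given all the $O_j$. Hence

$$\ell_i\le z_i^\top\Sigma_iz_i,\qquad \Sigma_i=\operatorname{Cov}\{B(x_i)\mid O_1,\ldots,O_i\}.$$

With $\Sigma_0=C_KI$ and $x_0=0$, the Kalman recursion is

$$\Sigma_i^-=\Sigma_{i-1}+C_K(x_i-x_{i-1})I,\qquad\Sigma_i^{-1}=(\Sigma_i^-)^{-1}+(\pi_i/\lambda)z_iz_i^\top .$$

The Sherman–Morrison formula gives $\Sigma_i^--\Sigma_i\succeq(\pi_i/\lambda)\Sigma_iz_iz_i^\top\Sigma_i$. Taking traces and telescoping, we obtain

$$\mathbb E\ell^2\le C_Z^2\sum_i\pi_i|\Sigma_iz_i|^2\le2(p+1)C_KC_Z^2\lambda .\qquad\square$$

### A.2 Analysis of One Block

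Suppose $\gamma\kappa^2\le1$. Consider a block of $N-1$ observations, and put $\lambda=1/(\gamma N)$. The norm $\|v\|_\lambda^2=\|\Phi v\|_P^2+\lambda\|v\|^2$ is dual to $|\cdot|_\lambda$.

A *response rule* $y$ is a function of $(D,\varepsilon)$ that may also depend on earlier blocks. Let $\overline y$ be its conditional mean given $D$ and those blocks. Define

$$v_0=0,\qquad v_t=v_{t-1}+\gamma(y_t-\langle v_{t-1},\phi_t\rangle)\phi_t,\qquad\mathsf Ay=N^{-1}\sum_{t=0}^{N-1}v_t .$$

The map $\mathsf A$ is linear. Given the earlier blocks, $v_t$ has mean $S_t\overline y$, where $S_t=\gamma\sum_{0\le l<t}(I-\gamma\Xi)^l\Phi^*$. Put $\overline S=N^{-1}\sum_{0\le t<N}S_t$.

For $0\le x\le1/\gamma$ we have $\gamma\sum_{l<t}(1-\gamma x)^l\le\min(\gamma t,1/x)$. Spectral calculus therefore gives, for $t\le N$,

$$\|\Phi S_tf\|_P\le\|f\|_P,\qquad\lambda\|S_tf\|^2\le\|f\|_P^2,\qquad\|S_t\Phi\|\le1,\qquad\|S_t^*u\|_P\le\sqrt2|u|_\lambda. \tag{6}$$

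The last bound follows from the first two by duality. All four also hold for $\overline S$. The same scalar inequality gives

$$\|(I-\overline S\Phi)v\|_\lambda^2\le2\lambda\|v\|^2. \tag{7}$$

**Lemma 7.** *(i) We have $\mathbb E\|\Phi\mathsf Ay\|_P^2\le\mathbb Ey^2$ and $\lambda\mathbb E\|\mathsf Ay\|^2\le\mathbb Ey^2$.*

*(ii) Suppose that $\mathbb E\{(y-\langle S_t\overline y,\phi\rangle)^4\mid D\}\le M^4$ for all $t<N$, where the expectation also averages over earlier blocks. Then, for a numerical constant $C_0\ge1$ and every $u\in\mathbb H$,*

$$\|\langle u,\mathsf Ay-\overline S\overline y\rangle\|_{L^4}\le C_0MN^{-1/2}|u|_\lambda .$$

*Proof.* (i) Expanding the square gives the energy inequality of Hassibi, Sayed and Kailath (1996):

$$\|v_t\|^2+\gamma\langle v_{t-1},\phi_t\rangle^2\le\|v_{t-1}\|^2+\gamma y_t^2 .$$

Append one auxiliary observation and sum. This gives $\sum_{t<N}\mathbb E\|\Phi v_t\|_P^2\le N\mathbb Ey^2$ and $\mathbb E\|v_t\|^2\le\gamma N\mathbb Ey^2$. Jensen's inequality proves (i).

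(ii) Set $w_N=0$ and define, backward in time,

$$a_t=\langle w_t,\phi_t\rangle,\qquad w_{t-1}=w_t-\gamma a_t\phi_t+u/N .$$

Since $\|w_{t-1}-u/N\|^2\le\|w_t\|^2-\gamma a_t^2$, we have

$$\|w_{t-1}\|^2+\gamma a_t^2\le\|w_t\|^2+2\langle w_{t-1},u\rangle/N .$$

Put $U=\max_t\|w_t\|^2+\gamma\sum_ta_t^2$ and $V=N^{-1}\sum_{0\le t<N}\|w_t\|_\lambda^2$. Summation and Cauchy–Schwarz give $U\le4|u|_\lambda V^{1/2}$.

For $t\ge1$, $w_t$ is independent of $\phi_t$, so $\mathbb Ea_t^2=\mathbb E\|\Phi w_t\|_P^2$. Also $\|\Phi w_0\|_P^2\le\|w_0\|^2/\gamma$. Hence $\mathbb EV\le2\lambda\mathbb EU$, and so $\mathbb EU^2\le32\lambda|u|_\lambda^2\,\mathbb EU$. Therefore

$$\|U\|_{L^2}\le32\lambda|u|_\lambda^2. \tag{8}$$

Let $e_t=y_t-\langle S_{t-1}\overline y,\phi_t\rangle$. Let $\mathcal G_t$ be generated by the earlier blocks and observations $t+1,\ldots,N-1$. Then

$$v_t-S_t\overline y=(I-\gamma\phi_t\otimes\phi_t)(v_{t-1}-S_{t-1}\overline y)+\gamma\{e_t\phi_t-\mathbb E(e_t\phi_t\mid\mathcal G_t)\}.$$

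Unrolling this recursion gives

$$\langle u,\mathsf Ay-\overline S\overline y\rangle=\gamma\sum_{t=1}^{N-1}\{e_ta_t-\mathbb E(e_ta_t\mid\mathcal G_t)\},$$

which is a sum of martingale differences in reversed time.

We use two inequalities from Burkholder (1973). Martingale differences $\xi_t$ satisfy $\|\sum\xi_t\|_{L^4}^2\le C\|\sum\xi_t^2\|_{L^2}$. Nonnegative variables $\xi_t$ satisfy $\|\sum\mathbb E(\xi_t\mid\mathcal G_t)\|_{L^2}\le C\|\sum\xi_t\|_{L^2}$. Both constants are numerical. They bound the squared $L^4$ norm of our sum by a numerical multiple of $\gamma^2\|\sum e_t^2a_t^2\|_{L^2}$.

The $a_t$ depend only on the covariates of the current block. Conditioning on those covariates and applying Minkowski's inequality, we get

$$\gamma^2\Big\|\sum_te_t^2a_t^2\Big\|_{L^2}\le M^2\gamma\|U\|_{L^2}\le32M^2|u|_\lambda^2/N$$

by (8). $\square$

### A.3 Proof of Theorem 2

Write $\mathsf A_j$, $\overline S_j$ and $\lambda_j\asymp q^{-j}$ for the objects of block $j$, with $\lambda_0=1/\gamma$. We have $|\theta|=2\overline\tau-1\le\overline\tau^2$, so $|\theta|\sqrt q\le\overline\tau$. By induction, for any $\eta>0$,

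$$x_0\le\eta\ \text{ and }\ x_j\le|\theta|x_{j-1}+\eta q^{-j/2}\quad\text{imply}\quad x_j\le\eta q^{-j/2}/\underline\tau. \tag{9}$$

For a function $f$ of $D$, let $y(f)=Y+\theta|Y-f(D)|$. Let $m(f)$ be its mean over $Y$ given $D$. By (2), $m(\Phi\beta^*)=\Phi\beta^*$. As a function of the value $f(D)$, $m$ has a derivative $m'$ that is bounded by $|\theta|$ and is $2C_\varepsilon$-Lipschitz. Algorithm 1 reads $\overline\beta^{(j)}=\mathsf A_jy(\Phi\overline\beta^{(j-1)})$.

We decompose $\overline\beta^{(j)}=b_j+L_j+\Delta_j$ into a deterministic path, a leading noise term and a remainder. All three vanish at $j=0$.

*Step 1: the deterministic path.* Define $b_j=\overline S_jm(\Phi b_{j-1})$ and $\rho_j=m(\Phi b_{j-1})-\Phi\beta^*$. Then

$$b_j-\beta^*=(\overline S_j\Phi-I)\beta^*+\overline S_j\rho_j,\qquad\|\rho_j\|_P\le|\theta|\,\|\Phi(b_{j-1}-\beta^*)\|_P .$$

By (6) and (7), we can apply (9) to $x_j=\|\Phi(b_j-\beta^*)\|_P$. It follows that $\|\rho_j\|_P\le Cq^{-j/2}$. A second use of (6) and (7) gives

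$$\|b_j-\beta^*\|_{\lambda_j}\le Cq^{-j/2},\qquad\|b_j\|+\max_{t\le N_j}\|S_tm(\Phi b_{j-1})\|\le C. \tag{10}$$

*Step 2: the leading noise.* Let $m_j'=m'(\Phi b_{j-1})$, a nonrandom function of $D$. Define recursively

$$r_j=m(\Phi b_{j-1}+\Phi L_{j-1})-m(\Phi b_{j-1})-m_j'\Phi L_{j-1},$$

$$\widetilde y_j=y(\Phi b_{j-1}+\Phi L_{j-1})-r_j,\qquad L_j=\mathsf A_j\widetilde y_j-b_j .$$

We have $|r_j|\le\min\{2|\Phi L_{j-1}|,\ C_\varepsilon(\Phi L_{j-1})^2\}$. The conditional mean of $\widetilde y_j$ is $m(\Phi b_{j-1})+m_j'\Phi L_{j-1}$. Thus

$$L_j=\overline S_j(m_j'\Phi L_{j-1})+\xi_j, \tag{11}$$

where $\xi_j$ is the fluctuation bounded in Lemma 7(ii). Taking suprema over nonrandom arguments, put

$$\omega_j=\sup_{\|g\|_P\le1}\|\langle g,\Phi L_j\rangle_P\|_{L^4},\qquad\Omega_j=\sup_{|u|_{\lambda_j}\le1}\|\langle u,L_j\rangle\|_{L^4}.$$

Since $|\Phi^*g|_\lambda\le\|g\|_P$, we have $\omega_j\le\Omega_j$.

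We now check the hypothesis of Lemma 7(ii). Fix $D$, and note that $|\phi|_{\lambda_{j-1}}\le|\phi|_{\lambda_j}\le\kappa\lambda_j^{-1/2}$. We have

$$|\widetilde y_j|\le2|Y|+|\langle b_{j-1},\phi\rangle|+3|\langle L_{j-1},\phi\rangle|,\qquad\langle S_t(m_j'\Phi L_{j-1}),\phi\rangle=\langle m_j'S_t^*\phi,\Phi L_{j-1}\rangle_P .$$

By (6) and (10), the hypothesis holds with $M=C+5\kappa\lambda_j^{-1/2}\Omega_{j-1}$. Since $(\lambda_jN_j)^{-1}=\gamma$, equation (11) yields

$$\omega_j\le|\theta|\omega_{j-1}+\eta_j,\qquad\Omega_j\le\sqrt2\,\omega_{j-1}+\eta_j,\qquad\eta_j=Cq^{-j/2}+5C_0\kappa\sqrt\gamma\,\Omega_{j-1}.$$

Let $\Omega_j^*=\max_{i\le j}q^{i/2}\Omega_i$. Applying (9) up to index $j$, and using $q\le2$, we obtain

$$\Omega_j^*\le(3/\underline\tau)\big(C+8C_0\kappa\sqrt\gamma\,\Omega_{j-1}^*\big).$$

With $c_0=(48C_0)^{-2}$, the coefficient of $\Omega_{j-1}^*$ is at most $1/2$. Hence $\Omega_j\le Cq^{-j/2}$. Lemma 1 now gives

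$$\mathbb E\|r_j\|_P^2\le C_\varepsilon^2\,\Omega_{j-1}^4\,\mathbb E|\phi|_{\lambda_{j-1}}^4\le Cq^{-j}. \tag{12}$$

*Step 3: the remainder.* By linearity, $\Delta_j=\mathsf A_j\{y(\Phi\overline\beta^{(j-1)})-\widetilde y_j\}$. The response in braces has absolute value at most $|\theta||\Phi\Delta_{j-1}|+|r_j|$. By Lemma 7(i) and (12), we can apply (9) to $x_j=(\mathbb E\|\Phi\Delta_j\|_P^2)^{1/2}$. Both parts of Lemma 7(i) then give $\mathbb E\|\Delta_j\|_{\lambda_j}^2\le Cq^{-j}$.

Combining the three steps,

$$\mathbb E\langle u,\overline\beta^{(j)}-\beta^*\rangle^2\le C\lambda_j|u|_{\lambda_j}^2=C\langle u,(I+\gamma N_j\Xi)^{-1}u\rangle .$$

If $j$ is the last completed block, then $n\le\sum_{i\le j+1}q^i\le CN_j$. This proves the theorem. $\square$

### A.4 Replacing the Design by Its Sample

We drop the subscript $n$ on $G_n$ and $\widehat G_n$, and the primes on the features. The operator $\widehat T$ could overfit $\widehat G$. The next lemma rules this out by a leave-one-out argument in the spirit of Bousquet and Elisseeff (2002). Bounds like its first assertion also appear in Pathak, Wainwright and Xiao (2024).

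**Lemma 8.** *We have $\mathbb E\widehat G\preceq(1+\kappa^2)G$ and*

$$\mathbb E\operatorname{tr}(\widehat TG\widehat T^*)\le3(2+\kappa^2+\kappa^4)\,\mathbb E\operatorname{tr}(\widehat T\widehat G\widehat T^*).$$

*Proof.* We have $\langle u,\widehat Gu\rangle=\min_a\{\|u-\sum_ia_i\phi_i\|^2+\sum_ia_i^2\}$. Choose $a_i=\langle Gu,\phi_i\rangle$. The vector inside the norm then has mean $Gu$, so

$$\mathbb E\langle u,\widehat Gu\rangle\le\|Gu\|^2+(1+\kappa^2)n\|\Phi Gu\|_P^2\le(1+\kappa^2)\langle u,Gu\rangle .$$

For the second assertion, let $B=\widehat T\widehat G$ and $g_i=B\phi_i$. Then

$$\widehat T=B+\sum_ig_i\otimes\phi_i,\qquad J:=\operatorname{tr}(\widehat T\widehat G\widehat T^*)=\|B\|_{\rm HS}^2+\sum_i\|g_i\|^2 .$$

By optimality, $-2B$ is a subgradient at $\widehat T$ of the convex function $T\mapsto\|(T-A)W\|^2$. Use a superscript $(j)$ for quantities computed without $\phi_j$, and put $\Gamma_j=B-B^{(j)}$. Subgradients are monotone, so $\langle\Gamma_j,\widehat T-\widehat T^{(j)}\rangle_{\rm HS}\le0$. Written out, this is

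$$\|\Gamma_j\|_{\rm HS}^2+\sum_{i\ne j}\|\Gamma_j\phi_i\|^2\le-\langle\Gamma_j\phi_j,g_j\rangle\le\kappa\|\Gamma_j\|_{\rm HS}\|g_j\| .$$

Consequently,

$$\sum_{i\ne j}\|g_i-g_i^{(j)}\|^2\le\kappa^2\|g_j\|^2. \tag{13}$$

Let $F_i=g_i\otimes G^{1/2}\phi_i$. Let $\mathbb E_i$ integrate over $\phi_i$ alone, and put $\mathsf D_i=I-\mathbb E_i$. Then

$$\widehat TG^{1/2}=BG^{1/2}+\sum_i\mathbb E_iF_i+\sum_i\mathsf D_iF_i .$$

The first term has squared Hilbert–Schmidt norm at most $J$. Since $\|G^{1/2}\Phi^*\|^2\le1/n$, we have $\|\mathbb E_iF_i\|_{\rm HS}^2\le n^{-1}\mathbb E_i\|g_i\|^2$. The second term therefore has mean square at most $\mathbb EJ$.

The $\mathsf D_i$ are commuting orthogonal projections, so $\mathbb E\langle\mathsf D_iF_i,\mathsf D_jF_j\rangle=\mathbb E\langle\mathsf D_jF_i,\mathsf D_iF_j\rangle$. Also $\mathsf D_jF_i^{(j)}=0$ for $i\ne j$. Hence, by (13),

$$\mathbb E\Big\|\sum_i\mathsf D_iF_i\Big\|_{\rm HS}^2\le\sum_i\mathbb E\|F_i\|_{\rm HS}^2+\sum_{i\ne j}\mathbb E\|F_i-F_i^{(j)}\|_{\rm HS}^2\le(\kappa^2+\kappa^4)\mathbb EJ .$$

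Adding the three bounds proves the lemma. $\square$

### A.5 Proof of Theorem 3

*Upper bounds.* For any fixed $T$, Theorem 2 gives

$$\mathbb E\|T\widetilde\beta_n-A\beta^*\|^2\le2R^2\|(T-A)W\|^2+2C_*\operatorname{tr}(TGT^*).$$

Thus $\mathcal M_n\le C\mathfrak r_n$.

Since $\widehat T$ is independent of $\widetilde\beta_n$, the same bound holds conditionally on $\widehat T$. By Lemma 8, the risk of $\widehat T\widetilde\beta_n$ is at most $C$ times the expected minimum of the empirical objective. Evaluate that objective at the minimizer of (3), and use $\mathbb E\widehat G\preceq CG$. The risk is then at most $C\mathfrak r_n$. Finally, $G_n\preceq2G_{2n}$ gives $\mathfrak r_n\le2\mathfrak r_{2n}$, so it remains to prove the lower bound.

*Lower bound.* Let $F:\mathbb R^k\to\mathbb H$ be linear and map $[-R,R]^k$ into $\mathcal F_W$. Consider $\beta^*=F\vartheta$ with the normal error of Assumption 2. The Fisher information is $nF^*\Xi F/\sigma_0^2$.

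Give the coordinates of $\vartheta$ independent densities $R^{-1}\cos^2\{\pi\vartheta_i/(2R)\}$ on $[-R,R]$. This prior has information matrix $\pi^2R^{-2}I$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes error matrix from below by the inverse of the sum of the two information matrices. The Bayes estimator of $AF\vartheta$ is $AF$ times the posterior mean. Therefore

$$\mathcal M_n\ge c\operatorname{tr}\{AF(I+nF^*\Xi F)^{-1}F^*A^*\}. \tag{14}$$

To choose $F$, note that $\|(T-A)W\|^2$ is the supremum of $\operatorname{tr}\{(T-A)W\Pi W^*(T-A)^*\}$ over finite-rank $\Pi\succeq0$ with $\operatorname{tr}\Pi\le1$. By comparison with $T=0$, all minimizations may be restricted to the weakly compact convex set $\{\operatorname{tr}(TGT^*)\le\|A\|^2\}$. The objective is convex and weakly lower semicontinuous in $T$, and affine in $\Pi$. These are the hypotheses of the minimax theorem of Fan (1953), so the minimum and supremum can be exchanged.

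Take a nearly maximizing $\Pi=\sum_{i\le k}\pi_iv_i\otimes v_i$ with orthonormal $v_i$, and set $Fe_i=\sqrt{\pi_i}\,Wv_i$. This $F$ maps the cube into $\mathcal F_W$, and

$$\mathfrak r_n/2\le\min_T\{\|(T-A)F\|_{\rm HS}^2+\operatorname{tr}(TGT^*)\}.$$

Put $\Sigma=(I+F^*G^{-1}F)^{-1}$. At $T=AF\Sigma F^*G^{-1}$, the expression in braces equals $\operatorname{tr}(AF\Sigma F^*A^*)$. Since $\Sigma\preceq(I+nF^*\Xi F)^{-1}$, inequality (14) gives $\mathcal M_n\ge c\,\mathfrak r_n$. $\square$

### A.6 Proof of Theorem 4

Let $g=\langle u,Gu\rangle$ and $\widehat g=\langle u,\widehat Gu\rangle$. Cauchy–Schwarz gives $g^2\le\widehat g\,\langle Gu,\widehat G^{-1}Gu\rangle$. The last factor has mean $g$, so $\mathbb E(g/\widehat g)\le1$. By independence, Theorem 2 and Markov's inequality, the noncoverage probability is at most $\alpha\,\mathbb E(g/\widehat g)\le\alpha$. The length bound follows from Lemma 8.

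For the lower bound, use normal errors and compare $\beta^*=0$ with $\beta^*=\epsilon Gu/\sqrt g$. The second satisfies $\|\beta^*\|^2+n\|\Phi\beta^*\|_P^2=\epsilon^2$. For a small constant $\epsilon\le R$, Pinsker's inequality bounds the total variation distance between the two samples by $1/4$. Under $\beta^*=0$, a valid interval therefore contains both $0$ and $\epsilon\sqrt g$ with probability at least $1-2\alpha-1/4\ge1/4$. $\square$

### A.7 Proof of Theorem 5

Here $W=I$, and $A$ is the inclusion into $L_2(dx)^{p+1}$.

*Upper bound.* If $t_n=1$, take $T=0$ in (3). Otherwise let $t=2t_n$, so that $\sum_Q\Lambda(Q)^{-1}<nt^{2s}$. Every $\beta$ satisfies

$$\int_Q|\beta|^2\le t^{2s}\int_Q|\nabla^s\beta|^2+\Lambda(Q)^{-1}\|\mathbb I(X\in Q)\Phi\beta\|_P^2. \tag{15}$$

Indeed, either the first term on the right is already an upper bound, or a multiple of $\beta$ is admissible in (4).

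Let $\{e_{Q,k}\}_k$ be an $L_2(Q)$-orthonormal basis of the vector polynomials of degree less than $s$. By (15) and the Hahn–Banach and Riesz theorems, there are functions $a_{Q,k}$ and $b_{Q,k}$ such that, for all $\beta$,

$$\int_Qe_{Q,k}^\top\beta=\langle a_{Q,k},\nabla^s\beta\rangle_{L_2(Q)}+\langle b_{Q,k},\Phi\beta\rangle_P,$$

with $\|a_{Q,k}\|_{L_2(Q)}\le t^s$ and $\|b_{Q,k}\|_P^2\le\Lambda(Q)^{-1}$. Define $T\beta=\sum_{Q,k}\langle b_{Q,k},\Phi\beta\rangle_P\,e_{Q,k}$.

On each cube, both $\beta$ and $T\beta$ are within $Ct^s\|\nabla^s\beta\|_{L_2(Q)}$ of the polynomial projection of $\beta$. Summing over cubes gives $\|T-A\|^2\le Ct^{2s}$. Also

$$\operatorname{tr}(TGT^*)=\sum_{Q,k}\|G^{1/2}\Phi^*b_{Q,k}\|^2\le\frac Cn\sum_Q\Lambda(Q)^{-1}\le Ct^{2s}.$$

Hence $\mathfrak r_n\le Ct_n^{2s}$, and Theorem 3 applies.

*Lower bound.* Let $t=t_n$. By the definition of $t_n$, there are weights $\pi_Q\ge0$ with $\sum_Q\pi_Q=t^{2s}$ and $n\pi_Q\Lambda(Q)\le1$. Choose admissible $f_Q$ with $n\pi_Q\|\mathbb I(X\in Q)\Phi f_Q\|_P^2\le2$.

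After rescaling to the unit cube, admissible functions are uniformly bounded in $H^s$, and hence in supremum norm. Fix a smooth cutoff $0\le\chi\le1$, supported in the open unit cube and equal to one outside a sufficiently thin boundary layer. Its rescaled copies $\chi_Q$ satisfy

$$\int|\chi_Qf_Q|^2\ge1/2,\qquad\|\chi_Qf_Q\|_{H^s}\le Ct^{-s}.$$

Set $Fe_Q=\epsilon\sqrt{\pi_Q}\,\chi_Qf_Q$. These functions have disjoint supports. For a small constant $\epsilon\le1$, the map $F$ therefore sends the parameter cube into the ball of radius $R$. Moreover, $nF^*\Xi F\preceq2I$ and $\|AF\|_{\rm HS}^2\ge\epsilon^2t^{2s}/2$. Inequality (14) gives $\mathcal M_n(P)\ge ct_n^{2s}$.

*Consistency.* If every $\Lambda(Q)$ is positive, then $t_n\to0$. If $\Lambda(Q)=0$, a minimizing sequence in (4) has a subsequence that converges weakly in $H^s$ and uniformly. Its limit $f$ is admissible, and $\chi_Qf$ is a nonzero element of $\ker\Phi$. Thus injectivity implies $\mathcal M_n(P)\to0$. Conversely, a nonzero element of $\ker\Phi$ gives two distinct parameters with the same data distribution. $\square$

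### A.8 Proof of Corollary 6

We show that $\Lambda(Q)\ge ct^{2/a-2}$ for every $Q\in\mathcal Q_t$, with a matching upper bound for small $t$. It follows that $t_n\asymp n^{-a/(2+a)}$, and Theorem 5 gives the result.

*Lower bound on $\Lambda$.* The argument iterates a Norris-type inequality, as in Hairer and Pillai (2013). Let $\Pi$ be a polynomial of degree at most $p$, and let $J$ be an interval. Markov's polynomial inequality on $z(J)$ gives

$$\sup_J|\Pi'(z)|\le C|J|^{-h}\sup_J|\Pi(z)|.$$

Together with the upper bound in (5), this shows that $|\Pi(z)|$ is at least half its maximum on a fixed fraction of $J$. Hence

$$|J|^h\|\Pi'(z)\|_{L_2(J)}\le C\|\Pi(z)\|_{L_2(J)}. \tag{16}$$

For admissible $f$, put $\Pi_x(v)=\sum_kf_k(x)v^k$ and $r_k=t\,\|\Pi_x^{(k)}(z(x))\|_{L_2(Q)}$. The derivatives $\Pi_x^{(k)}(z(x))$ and the vector $f(x)$ determine each other through bounded linear maps. Thus $\sum_kr_k\asymp t$.

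For $0<l\le t$, partition $Q$ into intervals of length comparable to $l$. On each, replace $f$ by its mean and apply (16). By Poincaré's inequality, this replacement changes $f$ by at most $Cl/t$ in $L_2(Q)$. Therefore

$$l^hr_{k+1}\le C(r_k+l).$$

Take $l\asymp r_k$, or let $l\downarrow0$ if $r_k=0$. This gives $r_{k+1}\le Cr_k^{1-h}$, and so $t\le Cr_0^a$. The objective in (4) equals $r_0^2/t^2$, which is thus at least $ct^{2/a-2}$.

*Upper bound on $\Lambda$.* For a large constant $L$ and $t\le1/L$, now set $r_p=Lt$ and $r_k=r_{k+1}^{1/(1-h)}$. Then $r_k^h=r_k/r_{k+1}$. Extend $z$ by constants outside $[0,1]$ and mollify it at scale $r_k$. The result $z_k$ satisfies

$$|z_k-z|\le Cr_k^h,\qquad|z_k'|\le C/r_{k+1}.$$

Define the Abel–Goncharov polynomials by $\Pi_p=1$ and

$$\Pi_k(x,v)=\int_{z_k(x)}^v\Pi_{k+1}(x,w)\,dw .$$

Downward induction gives $|\Pi_k(x,v)|\le Cr_k/r_p$ whenever $|v-z(x)|\le Cr_k^h$. Furthermore,

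$$\partial_x\Pi_k(x,v)=-z_k'(x)\Pi_{k+1}(x,z_k(x))+\int_{z_k(x)}^v\partial_x\Pi_{k+1}(x,w)\,dw .$$

A second induction gives $|\partial_x\Pi_0|\le C/r_p$ for $v$ in a fixed bounded interval. The coefficient vector $f(x)$ of $\Pi_0(x,\cdot)$ therefore satisfies

$$|f|\ge1/p!,\qquad|f'|\le C/(Lt),\qquad|Z^\top f(X)|\le C(Lt)^{1/a-1},$$

with $C$ independent of $L$. For large $L$, the normalized $f$ is admissible. Hence $\Lambda(Q)\le Ct^{2/a-2}$. $\square$
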